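# The Tapia Indicators Can Find and Lose the Optimal Partition Exponentially Often

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Bakry, Tapia and Zhang proved that the Tapia indicators eventually identify the zero variables of a linear program. We ask whether a prediction that is already correct in every component must remain correct. We construct nondegenerate programs with $n$ variables, and data of exponential length, on which the affine-scaling Tapia indicator finds the whole optimal partition, to any prescribed accuracy, and then loses it, about $2^{n/4}$ times. This happens in every convergent run of the feasible primal-dual method that starts at a large enough duality gap and stays in a given wide neighborhood of the central path. The correct predictions follow the pattern of the Cantor set. In the same neighborhood this pattern is shared by every indicator that is scale independent, continuous, and asymptotically correct on all linear programs. Conversely, if each recovery lasts long enough, the Tapia indicator is lost at most $n^22^n$ times. The bound becomes linear if the ratios of zero variables to positive variables never increase substantially.

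**Key words.** Interior-point methods, Indicator function, Optimal partition, Lower bounds

**AMS subject classifications.** 90C05, 90C51, 65K05

## 1. Introduction

This paper concerns the global behavior of indicators for the linear program

$$
\text{minimize } c^Tx\quad\text{subject to } Ax=b,\quad x\ge0, \tag{1.1}
$$

where $A\in\mathbf R^{m\times n}$ has rank $m$ and $1\le m<n$. A pair $(x,y)>0$ is *strictly feasible* if $Ax=b$ and $A^T\lambda+y=c$ for some $\lambda$. We assume that such pairs exist. With $X=\mathrm{diag}(x)$, $Y=\mathrm{diag}(y)$ and $e=(1,\dots,1)^T$, the *gap* and the *weights* of the pair are

$$
g=x^Ty,\qquad \omega=XYe/g .
$$

The pair is *$\gamma$-central* if $\omega\ge\gamma e$, where $0<\gamma\le1/n$. We write $\mathcal Z^*$ for the set of indices of the variables that vanish at every solution. By the Goldman–Tucker theorem there is an optimal pair $(x^*,y^*)$ with $y^*$ positive exactly on $\mathcal Z^*$ and $x^*$ positive exactly off $\mathcal Z^*$.

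We use the method of Kojima, Mizuno and Yoshise [8] in the general form considered in [5].

**ALGORITHM 1.** *Start from a strictly feasible pair. For $k=0,1,\dots$:*

1. *Pick $\sigma^k\in(0,1)$. Find $\Delta x^k\in\ker A$ and $\Delta y^k\in\operatorname{range}A^T$ such that*
$$Y^k\Delta x^k+X^k\Delta y^k=-X^kY^ke+\sigma^k(g^k/n)e .$$
2. *Pick $\alpha^k\in(0,1]$ such that $(x^{k+1},y^{k+1})=(x^k,y^k)+\alpha^k(\Delta x^k,\Delta y^k)$ is positive.*

The gaps satisfy

$$
g^{k+1}/g^k=1-\alpha^k+\alpha^k\sigma^k\ge\sigma^k. \tag{1.2}
$$

The Tapia indicators [10], computed from the full step, are

$$
I_p^k=e+(X^k)^{-1}\Delta x^k,\qquad I_d^k=-(Y^k)^{-1}\Delta y^k .
$$

Let $\chi(\mathcal Z)$ be the vector that is $0$ on $\mathcal Z$ and $1$ elsewhere. El-Bakry, Tapia and Zhang [5, Proposition 6.2] showed that both indicators tend to $\chi(\mathcal Z^*)$ if the iterates are $\gamma$-central, $g^k\to0$, $\sigma^k\to0$, and the fraction of the step to the boundary tends to one. They stressed that an indicator's value depends on its behavior far from the solution, and they studied that behavior experimentally.

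Some early errors are unavoidable, since a small positive variable can resemble a zero variable for a long time. A more modest hope is that the indicator makes progress: once *all* its components are sharply correct, they should stay correct, or at least be lost only a few times.

We show that this is false. Let $n\ge4r+2$, and fix $\gamma$ and an accuracy. Theorem 4.2 gives a nondegenerate program on which every convergent $\gamma$-central run, started at a large enough gap, passes through $3^r$ stages. The indicator predicts $\mathcal Z^*$ in exactly the $2^r$ stages whose ternary expansion has no digit $1$. Between any two of these stages it is wrong in at least $n-4r$ components. With $r=\lfloor n/400\rfloor$, for example, it alternates exponentially often between being entirely right and being 99 percent wrong. For the affine-scaling form of the indicator, the parameters $\sigma^k$ and $\alpha^k$ are otherwise unrestricted. For $I_p$ and $I_d$, the parameter $\sigma^k$ must be small.

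The paper is organized as follows. Section 2 reviews earlier work and fixes notation. Section 3 describes the example, and Section 4 determines the Tapia indicators on it. Section 5 extends the result to all continuous, scale-independent, asymptotically correct indicators. Section 6 gives upper bounds, and Section 7 contains concluding remarks.

## 2. The Indicator Function: Background and Notation

Identification of zero variables has also been studied by Mehrotra and Ye [9], by Facchinei, Fischer and Kanzow [6], and by Cartis and Yan [4]. Their guarantees apply once the iterates are close enough to a solution.

The work closest to ours concerns long central paths. Allamigeon, Benchimol, Gaubert and Joswig [1] constructed programs whose central path, on a logarithmic scale, has exponentially many pieces. Allamigeon, Gaubert and Vandame [3] extended the resulting lower bound to all self-concordant barriers. Kaul and Végh [7] gave a direct proof of the bound in [1] and extended it to Markov decision processes. Allamigeon, Dadush, Loho, Natura and Végh [2] showed that every central path splits into at most exponentially many pieces, on each of which every variable is roughly constant or roughly proportional to the gap. They also observed that the affine-scaling direction reveals this partition when a long step is possible.

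These results lead one to expect that *individual* predictions can change exponentially often. They do not show that a *complete* prediction can return, and in the limiting path of [1] it cannot. There each coordinate is a minimum or maximum of at most two shifted earlier ones. The first coordinate whose slope changes within an interval therefore changes slope only once, and so keeps a record of the change. Our task is to build a counter that erases every such record exponentially often.

We borrow from [1] the idea of iterating a piecewise linear map on a logarithmic scale, and from [1, 2] the comparison in Lemma 2.1. As in [7], the estimates are direct.

Given a strictly feasible pair, put $\langle a,a'\rangle=\sum_i\omega_ia_ia_i'$, and let $\|\cdot\|$ be the corresponding norm. At a $\gamma$-central pair,

$$
\sqrt\gamma\,\|a\|_\infty\le\|a\|\le\|a\|_\infty. \tag{2.1}
$$

Let $W=X^{-1}\ker A$. Its orthogonal complement in this inner product is $Y^{-1}\operatorname{range}A^T$. Let $\Pi$ be the orthogonal projector onto $W$, and define

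$$
T=e-\Pi e .
$$

This is the common value of $I_p$ and $I_d$ for $\sigma=0$. We call it the *affine-scaling Tapia indicator*. In general, with $d_i=1/(n\omega_i)$, Step 1 gives $I_p=T+\sigma\Pi d$ and $I_d=T-\sigma(d-\Pi d)$. Since $\|d\|^2\le1/(n\gamma)$,

$$
\|I_p-T\|_\infty,\ \|I_d-T\|_\infty\le\frac{\sigma}{\gamma\sqrt n}. \tag{2.2}
$$

Finally, let $P_g$ be the set of primal feasible points whose objective value is within $g$ of the optimum.

**LEMMA 2.1.** *If $(x,y)$ is $\gamma$-central with gap $g$, then $x\in P_g$, and $x\ge(\gamma/2)\tilde x$ for every $\tilde x\in P_g$.*

*Proof.* The first claim is weak duality. For the second,
$$\tilde x_iy_i\le y^T\tilde x=g+c^T(\tilde x-x)\le2g\le2x_iy_i/\gamma.\qquad\square$$

## 3. Structure of the Example

Fix $r\ge1$, $n\ge4r+2$ and $t\ge2$. Put $\kappa_j=t^{2\cdot3^{r-j}}$ for $0\le j\le r$. Take $2r+2$ *free coordinates* $u_0,v_0,\xi_1,\eta_1,\dots,\xi_r,\eta_r$, and for $j=1,\dots,r$ define

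$$
\begin{aligned}
u_j&=\xi_j+u_{j-1}/\kappa_j, & v_j&=\eta_j+v_{j-1}/\kappa_j,\\
x_{4j-3}&=u_{j-1}+\eta_j, & x_{4j-1}&=v_{j-1}+\xi_j,\\
x_{4j-2}&=u_{j-1}-\eta_j-\xi_j/\kappa_j,\qquad & x_{4j}&=v_{j-1}-\xi_j-\eta_j/\kappa_j .
\end{aligned}\tag{3.1}
$$

Set $x_{4r+1}=v_r$ and $x_{4r+2}=\dots=x_n=u_r$. Our program is

$$
\mathrm{LP}(r,n,t):\qquad\text{minimize } v_0\quad\text{subject to } u_0=1,\quad x\ge0 .
$$

The symmetry $u\leftrightarrow v$, $\xi\leftrightarrow\eta$ exchanges the two columns of (3.1). Adding equations gives

$$
\begin{aligned}
(2+\kappa_j^{-2})\,u_{j-1}&=x_{4j-3}+x_{4j-2}+u_j/\kappa_j,\\
(2+\kappa_j^{-2})\,v_{j-1}&=x_{4j-1}+x_{4j}+v_j/\kappa_j .
\end{aligned}\tag{3.2}
$$

Thus $x$ determines all the $u_j,v_j$, and then all the $\xi_j,\eta_j$. The vectors $x$ fill a subspace $L\subseteq\mathbf R^n$ of dimension $2r+2$, and each quantity in (3.1) is a linear function on $L$.

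Write $\{x\in L:u_0=1\}$ as $\{x:Ax=b\}$, with $m=n-2r-1$. Repeated use of (3.2) gives $v_0=c^Tx$, where $c$ is positive on

$$
\mathcal Z_0=\{4j-1,\,4j:1\le j\le r\}\cup\{4r+1\}
$$

and zero elsewhere. The program now has the form (1.1).

**PROPOSITION 3.1.** *$\mathrm{LP}(r,n,t)$ has strictly feasible pairs. Its optimal value is $0$, its primal and dual solutions are unique and nondegenerate, and $\mathcal Z^*=\mathcal Z_0$.*

*Proof.* Set $u_0=1$ and all other free coordinates to zero. The resulting $x^*$ vanishes on $\mathcal Z_0$ and is positive elsewhere. Hence $(x^*,c)$ is a strictly complementary optimal pair.

If a vector of $L$ vanishes on $\mathcal Z_0$, then all $v_j$ vanish by (3.2), and all $\xi_j,\eta_j$ vanish by (3.1). Such a vector is determined by $u_0$. The $m$ columns of $A$ outside $\mathcal Z_0$ therefore form a nonsingular matrix $A_B$, which gives uniqueness and nondegeneracy.

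Solving $A_B^T\lambda=-\theta e$ for small $\theta>0$ gives a positive dual slack. A positive primal feasible point is exhibited in the proof of Lemma 3.3. $\square$

### 3.1. The scales

To each quantity $q$ in (3.1) we attach a positive function $\hat q$ of $g>0$, called its *scale*. Put $\hat u_0=1$, $\hat v_0=g$, and

$$
\begin{aligned}
\hat\xi_j&=\min(\hat v_{j-1},\kappa_j\hat u_{j-1}),\qquad &\hat u_j&=\max(\hat\xi_j,\hat u_{j-1}/\kappa_j),\\
\hat\eta_j&=\min(\hat u_{j-1},\kappa_j\hat v_{j-1}), &\hat v_j&=\max(\hat\eta_j,\hat v_{j-1}/\kappa_j).
\end{aligned}
$$

Let $\hat x_{4j-3}=\hat x_{4j-2}=\hat u_{j-1}$ and $\hat x_{4j-1}=\hat x_{4j}=\hat v_{j-1}$. Let $\hat x_{4r+1}=\hat v_r$, and $\hat x_i=\hat u_r$ for $i\ge4r+2$. By induction, every $\hat q$ is nondecreasing in $g$ and every $\hat q/g$ is nonincreasing.

For $s=0,\dots,3^r-1$ put $h_s=\kappa_0t^{-4s-2}$. We call $[h_s/t^2,h_st^2]$ *stage $s$*, and $[h_s/t,h_st]$ its *core*. The stages divide $[1/\kappa_0,\kappa_0]$ into parts of equal logarithmic length. We write $s$ with $r$ ternary digits, read from the left.

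**LEMMA 3.2.** *On each stage every scale is either constant ("steady") or proportional to $g$ ("falling"). Let $\mathcal Z_s$ be the set of $i$ for which $\hat x_i$ is falling on stage $s$.*

1. *If $s$ has no digit $1$, then $\mathcal Z_s=\mathcal Z^*$.*
2. *Otherwise neither of $\mathcal Z_s$, $\mathcal Z^*$ contains the other.*
3. *The sets $\mathcal Z_s$ and $\mathcal Z^*$ disagree at every $i>4r$ if $s$ is odd, and agree at every such $i$ if $s$ is even.*

*Proof.* Put $\rho_j=\hat v_j/\hat u_j$. Abbreviate $\hat u_{j-1},\hat v_{j-1},\rho_{j-1},\kappa_j$ to $\hat u,\hat v,\rho,\kappa$. The definitions give three cases.

| Range of $\rho$ | $\hat\xi_j$ | $\hat\eta_j$ | $\hat u_j$ | $\hat v_j$ | $\rho_j$ |
|---|---|---|---|---|---|
| $[\kappa,\kappa^3]$ | $\kappa\hat u$ | $\hat u$ | $\kappa\hat u$ | $\hat v/\kappa$ | $\rho/\kappa^2$ |
| $[\kappa^{-1},\kappa]$ | $\hat v$ | $\hat u$ | $\hat v$ | $\hat u$ | $1/\rho$ |
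| $[\kappa^{-3},\kappa^{-1}]$ | $\hat v$ | $\kappa\hat v$ | $\hat u/\kappa$ | $\kappa\hat v$ | $\kappa^2\rho$ |

On a logarithmic scale, each of the three ranges is mapped isometrically onto $[\kappa_j^{-1},\kappa_j]$. We have $\rho_0=g$ and $\kappa_{j-1}=\kappa_j^3$. By induction, $\rho_{j-1}$ maps each of the $3^{j-1}$ equal parts of $[1/\kappa_0,\kappa_0]$ isometrically onto $[\kappa_j^{-3},\kappa_j^3]$.

An isometry preserves the middle third. So a single row of the table applies at level $j$ throughout stage $s$, and it is the middle row exactly when the $j$th digit of $s$ is $1$.

Initially $\hat u_0$ is steady and $\hat v_0$ is falling. The middle row exchanges these types, and the other rows preserve them. Thus $\hat u_j$ and $\hat v_j$ always have opposite types, and $\hat u_j$ is falling exactly when the first $j$ digits contain an odd number of ones. This proves claims 1 and 2. Claim 3 follows because $s$ has the parity of its number of ones. $\square$

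The first and third rows give every component of $x$ the same type. Only the types of $\xi_j$ and $\eta_j$ tell these rows apart, and these quantities are not variables of (1.1). This is how the counter hides its state.

### 3.2. The central pairs

From now on $C=2\cdot4^r/\gamma$.

**LEMMA 3.3.** *Every $\gamma$-central pair with gap $g$ satisfies $\hat x(g)/C\le x\le C\hat x(g)$.*

*Proof.* By (3.2), all $u_j,v_j$ are nonnegative. From $x_{4j-3}+x_{4j-2}\ge0$ we get $\xi_j\le2\kappa_ju_{j-1}$. From $x_{4j}\ge0$ and $v_j\ge0$ we get $\xi_j\le(1+\kappa_j^{-2})v_{j-1}$. Therefore

$$u_j\le2\min(v_{j-1},\kappa_ju_{j-1})+u_{j-1}/\kappa_j,$$

and symmetrically for $v_j$. Since $v_0\le g$, induction gives $u_j\le3^j\hat u_j$ and $v_j\le3^j\hat v_j$. Then (3.2) gives $x\le3^r\hat x$.

For the lower bound define $\tilde x\in L$ by $u_0=1$, $v_0=g$ and

$$\xi_j=\tfrac14\min(v_{j-1},\kappa_ju_{j-1}),\qquad\eta_j=\tfrac14\min(u_{j-1},\kappa_jv_{j-1}).$$

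At this point $u_j\ge4^{-j}\hat u_j$ and $v_j\ge4^{-j}\hat v_j$, by induction. Moreover $\tilde x_{4j-3},\tilde x_{4j-2}\ge u_{j-1}/2$ and $\tilde x_{4j-1},\tilde x_{4j}\ge v_{j-1}/2$. Hence $\tilde x\ge4^{-r}\hat x>0$ and $\tilde x\in P_g$. Now apply Lemma 2.1. $\square$

The sizes of the variables do not by themselves determine the Newton direction. We also need to know that $W$ nearly splits along $\mathcal Z_s$.

**LEMMA 3.4.** *Let $(x,y)$ be $\gamma$-central with gap in the core of stage $s$. Let $E$ be the coordinate projector onto $\mathcal Z_s$, and put $\delta=12rC^2/t$.*

1. *For each $a\in W\cup\{e\}$ there is $\bar a\in W$ with $\|\bar a-Ea\|_\infty\le\delta\|a\|_\infty$.*
2. *For each $a\in W$ we have $|\langle e-Ee,a\rangle|\le\delta\|a\|_\infty$.*

*Proof.* Let $S:L\to L$ keep the free coordinates whose scales are falling and set the others to zero. Since $\hat u_0$ is steady and $\hat v_0$ is falling,

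$$
Sw\in\ker A,\qquad c^TSw=c^Tw\qquad(w\in L). \tag{3.3}
$$

Take $w\in L$ with $|w|\le\hat x$ componentwise. We first bound the quantities in (3.1) at $w$. Since $\hat u_j\le\kappa_j\hat u_{j-1}$, downward induction in (3.2) gives $|u_j|\le2\hat u_j$. Likewise $|v_j|\le2\hat v_j$. The two expressions

$$\xi_j=w_{4j-1}-v_{j-1}=u_j-u_{j-1}/\kappa_j$$

give $|\xi_j|\le\min(3\hat v_{j-1},4\kappa_j\hat u_{j-1})\le4\hat\xi_j$, and symmetrically for $\eta_j$. Thus $|q(w)|\le4\hat q$ for every quantity $q$.

Each equation of (3.1) has the form $q=\sum_p\beta_pp$ with at most three terms. By the definition of the scales, $|\beta_p|\hat p\le\hat q$ for all $g$. If $\hat p$ and $\hat q$ have different types, the ratio $|\beta_p|\hat p/\hat q$ is proportional to $g$ or to $1/g$ on the stage. Being at most $1$ on the stage, it is at most $1/t$ on the core.

Let $\phi_q=1$ if $\hat q$ is falling and $\phi_q=0$ otherwise. Put $D_q=q(Sw)-\phi_q\,q(w)$. Then

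$$D_q=\sum_p\beta_pD_p+\sum_p\beta_p(\phi_p-\phi_q)\,p(w).$$

The second sum is at most $12\hat q/t$ in absolute value. In the first sum $D_p=0$ for every free coordinate, so only the single term in $u_{j-1}$ or $v_{j-1}$ can contribute. By induction $|D_q|\le12j\hat q/t$ at level $j$. In particular

$$|Sw-Ew|\le(12r/t)\,\hat x .$$

For $a\in W\cup\{e\}$ we have $Xa\in L$. Put $\bar a=X^{-1}SXa$. Claim 1 follows from the last bound, (3.3) and Lemma 3.3.

For $a\in W$ we have $\langle e,a\rangle=y^TXa/g=c^TXa/g$. Hence (3.3) gives $\langle e,\bar a\rangle=\langle e,a\rangle$. Therefore $\langle e-Ee,a\rangle=\langle e,\bar a-Ea\rangle$, which proves claim 2. $\square$

## 4. The Tapia Indicators

Fix $\varepsilon\in(0,1/2)$ and assume throughout this section that

$$
t\ge\frac{144\,r\,16^r}{\gamma^3\varepsilon},\qquad\text{that is,}\qquad\frac{3\delta}{\gamma}\le\varepsilon. \tag{4.1}
$$

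**PROPOSITION 4.1.** *At every $\gamma$-central pair of $\mathrm{LP}(r,n,t)$ with gap in the core of stage $s$, we have $\|T-\chi(\mathcal Z_s)\|_\infty\le\varepsilon$.*

*Proof.* Take $\bar e\in W$ from Lemma 3.4, and put $a=\Pi e-\bar e\in W$. By Lemma 3.4 and (2.1),

$$\|a\|^2=\langle e-\bar e,a\rangle=\langle e-Ee,a\rangle+\langle Ee-\bar e,a\rangle\le\frac{2\delta}{\sqrt\gamma}\|a\| .$$

Hence $\|a\|_\infty\le2\delta/\gamma$, and $\|\Pi e-Ee\|_\infty\le3\delta/\gamma$. Since $\chi(\mathcal Z_s)=e-Ee$, the claim follows. $\square$

A long step may jump over a core. The proof of the main result shows that such a step displays the same prediction.

**THEOREM 4.2.** *Let Algorithm 1 be applied to $\mathrm{LP}(r,n,t)$, where $t$ satisfies (4.1). Assume that*

1. *$g^0\ge\kappa_0$ and $g^k\to0$;*
2. *every iterate is $\gamma$-central.*

*Then there are iterations $k_0<k_1<\dots<k_{3^r-1}$ such that, for $k=k_s$,*

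$$
\|T^k-\chi(\mathcal Z_s)\|_\infty\le\varepsilon,\qquad
\|I_p^k-\chi(\mathcal Z_s)\|_\infty,\ \|I_d^k-\chi(\mathcal Z_s)\|_\infty\le\varepsilon+\frac{\sigma^k}{\gamma\sqrt n}.
$$

*Exactly $2^r$ of the sets $\mathcal Z_s$ equal $\mathcal Z^*$. Between any two of them lies a set that disagrees with $\mathcal Z^*$ at $n-4r$ or more indices.*

*Proof.* Let $k=k_s$ be the last index with $g^k\ge h_s/t$. If $g^k\le h_st$, Proposition 4.1 applies.

Otherwise the step from $g^k$ to $g^{k+1}$ covers the core. By (1.2), $1-\alpha^k\le t^{-2}$ and $\sigma^k\le t^{-2}$. In particular $\alpha^k\ge1/2$.

Let $i\in\mathcal Z_s$. The function $\hat x_i$ is nondecreasing, and it is proportional to $g$ on the core. Lemma 3.3 gives $x_i^{k+1}/x_i^k\le C^2/t^2$. Hence

$$|(I_p^k)_i|=\frac{|x_i^{k+1}/x_i^k-(1-\alpha^k)|}{\alpha^k}\le\frac{2C^2}{t^2}.$$

Let $i\notin\mathcal Z_s$. The function $g/\hat x_i$ is nondecreasing, and it is proportional to $g$ on the core. Since $y_i=\omega_ig/x_i$, we get $y_i^{k+1}/y_i^k\le C^2/(\gamma t^2)$. Hence

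$$|(I_d^k)_i-1|=\frac{|y_i^{k+1}/y_i^k-(1-\alpha^k)|}{\alpha^k}\le\frac{2C^2}{\gamma t^2}.$$

By (2.2), $\|T^k-\chi(\mathcal Z_s)\|_\infty\le3C^2/(\gamma t^2)\le\varepsilon$. In both cases the bounds on $I_p^k$ and $I_d^k$ follow from (2.2).

Clearly $k_s\le k_{s+1}$. Equality is impossible, because $\varepsilon<1/2$ and $\mathcal Z_s\ne\mathcal Z_{s+1}$ by Lemma 3.2. The last assertions also follow from that lemma, since a number with no ternary digit $1$ is even. $\square$

**Remarks:**

1. The assumptions can be met with any constant $\sigma\in(0,1)$ and any $\gamma<1/n$. The long-step path-following method [11, Chapter 5], started on the central path, is an example.

2. Every prediction can be made to persist. Suppose that $\sigma^k\ge\underline\sigma>0$ as long as $g^k\ge1/\kappa_0$. By (1.2), each core then contains at least $\lfloor2\ln t/\ln(1/\underline\sigma)\rfloor$ consecutive iterates. For large $t$, the right and the wrong predictions all survive any prescribed number of confirming iterations.

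3. The procedure in [5, Section 8.3] uses the two tests $|(I_p)_i|+|(I_d)_i|\le0.2$ and $|x_i+\Delta x_i|/|y_i+\Delta y_i|\le0.1$. The second test gives no protection here. By Lemma 3.3, $x_i/y_i=x_i^2/(\omega_ig)$ is bounded over all the stages. Multiplying $b$ and the primal iterates by a small constant makes this ratio at most $1/2$, and leaves $I_p$ and $I_d$ unchanged. If $\varepsilon+\sigma^k/(\gamma\sqrt n)\le0.1$, the indices that pass both tests in core $s$ are then exactly those of $\mathcal Z_s$. This statement concerns a run in which the tests are monitored and no variable is removed.

## 5. Other Scale-Independent Indicators

One might try to repair the Tapia indicator by using more information. We therefore allow an indicator to be any function of $(A,x,y)$ with values in $[-\infty,\infty]^n$. These arguments determine the entire problem.

Call the indicator *scale independent* if it is unchanged by nonsingular row operations, positive scalings of the variables, and positive scalings of the objective. Scaling $x$ to $e$ and $g$ to $1$ shows that such an indicator is a function $I(W,\omega)$. Call it *continuous* if it is continuous in the subspace $W$ and the positive weights $\omega$.

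We say that $I$ *separates* $\mathcal Z$ if $I_i>I_j$ whenever $i\notin\mathcal Z$ and $j\in\mathcal Z$. It is *asymptotically correct* if the following holds for every problem (1.1) of the given dimensions, degenerate or not: along every sequence of strictly feasible pairs with fixed weights and gaps tending to zero, $I$ eventually separates $\mathcal Z^*$.

The indicator $T$ has all three properties. The first two are clear, and the third is verified after Lemma 6.1.

**THEOREM 5.1.** *Fix $r$, $n\ge4r+2$ and $\gamma$. Assume that the indicator $I$ is*

1. *scale independent;*
2. *continuous;*
3. *asymptotically correct.*

*Then for all sufficiently large $t$ and every $s$, the indicator $I$ separates $\mathcal Z_s$ at every $\gamma$-central pair of $\mathrm{LP}(r,n,t)$ with gap in the core of stage $s$. It therefore separates $\mathcal Z^*$ in $2^r$ of the cores, no two of them adjacent. In every other core it ranks some zero variable strictly above some positive variable.*

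*Proof.* Suppose not. Then for some fixed $s$ there are $t_\nu\to\infty$ and corresponding pairs at which $I$ fails to separate $\mathcal Z_s$. By compactness we may assume that $(W_\nu,\omega_\nu)\to(W,\omega)$, where $\dim W=n-m$ and $\omega\ge\gamma e$.

Let $E$ be the coordinate projector onto $\mathcal Z_s$. Put $f=Ee$ and $\Omega=\mathrm{diag}(\omega)$. Since $\delta\to0$, Lemma 3.4 gives

$$
EW\subseteq W,\qquad f\in W,\qquad a^T\Omega(e-f)=0\quad(a\in W). \tag{5.1}
$$

Consider the program with data $(\bar A,\bar Ae,\omega)$, where $\bar A$ is an $m\times n$ matrix with kernel $W$. For $0<\theta\le1$ put

$$x(\theta)=(e-f)+\theta f,\qquad y(\theta)=\Omega\big(\theta(e-f)+f\big).$$

By (5.1) this pair is strictly feasible. Its gap is $\theta$ and its weights are $\omega$. Its limit as $\theta\to0$ is a strictly complementary solution, so the zero variables of this program are those in $\mathcal Z_s$.

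Since $EW\subseteq W$, we have $X(\theta)^{-1}W=W$. The indicator thus has the constant value $I(W,\omega)$ along these pairs. By Assumption 3 this value separates $\mathcal Z_s$. Separation is an open condition, so $I(W_\nu,\omega_\nu)$ separates $\mathcal Z_s$ for large $\nu$. This is a contradiction. The remaining claims follow from Lemma 3.2. $\square$

For large $t$, a run as in Remark 2 has iterates in every core. Because the errors are errors of ranking, no adaptive choice of threshold removes them. Continuity cannot be dropped from the theorem, since the function that solves the problem and returns $\chi(\mathcal Z^*)$ has the other two properties.

## 6. Upper Bounds

We return to an arbitrary problem (1.1). The arguments below adapt two tools of [2]: the behavior of singular values under scaling, and the decomposition of the path by coordinatewise maxima.

Assume that $\mathcal Z^*$ and its complement are nonempty. Otherwise the proof of Lemma 6.1 shows that $T=\chi(\mathcal Z^*)$ always. For strictly feasible pairs $z=(x,y)$ and $z'=(x',y')$ define

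$$
R(z,z')=\min_{i\notin\mathcal Z^*,\ j\in\mathcal Z^*}\frac{x_i'/x_i}{x_j'/x_j}.
$$

Along a run, $R$ is the margin by which the accumulated quotients $x_i^{k+1}/x_i^k$ separate $\mathcal Z^*$. Clearly $R(z,z'')\ge R(z,z')R(z',z'')$.

Let $E$ now be the coordinate projector onto $\mathcal Z^*$. The operator $\Pi E$ on $W$ is self-adjoint, with eigenvalues $0\le p_1\le\dots\le p_{n-m}\le1$. Put $\vartheta_l=p_l/(1-p_l)\in[0,\infty]$.

**LEMMA 6.1.** *Let $z$ and $z'$ be $\gamma$-central.*

1. *At $z$ we have $\|T-\chi(\mathcal Z^*)\|_\infty^2\le\gamma^{-2}\max_lp_l(1-p_l)$.*
2. *The set of $l$ with $0<p_l<1$ does not depend on the pair, and has at most $\min(m,n-m)$ elements.*
3. *For all $l$ we have $\vartheta_l(z')\ge\gamma^2R(z,z')^2\,\vartheta_l(z)$.*

*Proof.* Let $E'$ be the projector complementary to $E$, and put $N=E\Pi E'$. Let $a_l$ be an orthonormal eigenbasis of $W$. The vectors $Ea_l$ are orthogonal with squared norms $p_l$. The vectors $E'a_l$ are orthogonal with squared norms $1-p_l$. Since $N=\sum_lEa_l\langle E'a_l,\cdot\rangle$, we get $\|N\|^2=\max_lp_l(1-p_l)$.

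The vector $e-X^{-1}x^*$ lies in $W$, and $e-Y^{-1}y^*$ is orthogonal to $W$. Hence

$$ET=-NX^{-1}x^*,\qquad E'(e-T)=N^*Y^{-1}y^*,$$

where $N^*$ is the adjoint. We also have $y^Tx^*+x^Ty^*=g$. So both $a=X^{-1}x^*$ and $a=Y^{-1}y^*$ are nonnegative with $\langle e,a\rangle\le1$, which implies $\|a\|^2\le1/\gamma$. Claim 1 follows from (2.1).

Let $A_Z$ and $A_B$ consist of the columns inside and outside $\mathcal Z^*$. The eigenvalues $0$ and $1$ have multiplicities $\dim\ker A_B$ and $\dim\ker A_Z$. This leaves $\operatorname{rank}A_B+\operatorname{rank}A_Z-m\le m$ of the $n-m$ eigenvalues, which proves claim 2.

By the Courant–Fischer theorem, $\vartheta_l$ is the $l$th min-max value over $w\in\ker A$ of

$$\frac{\sum_{j\in\mathcal Z^*}\omega_jw_j^2/x_j^2}{\sum_{i\notin\mathcal Z^*}\omega_iw_i^2/x_i^2}.$$

Passing from $z$ to $z'$ multiplies this quotient by at least $\gamma^2R(z,z')^2$. This proves claim 3. $\square$

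Fix $z$ and let the gap $g'$ of $z'$ tend to zero. We have $x'\ge\gamma x^*/2$, and $x_j'\le g'/y_j^*$ on $\mathcal Z^*$. Hence $R(z,z')\to\infty$, and the lemma shows that $T$ is asymptotically correct.

Call an iteration a *lapse* if $\|T^k-\chi(\mathcal Z^*)\|_\infty\ge1/2$. Lapses $\ell_1<\dots<\ell_M$ are *$R_0$-separated* if each interval $[\ell_q,\ell_{q+1}]$ contains indices $k<k'$ with $R(z^k,z^{k'})\ge R_0$. In other words, the indicator makes a lasting recovery between them.

**THEOREM 6.2.** *Consider a run of Algorithm 1 whose iterates are $\gamma$-central, and let $\ell_1<\dots<\ell_M$ be $R_0$-separated lapses.*

1. *If $R(z^k,z^{k'})\ge1/\Gamma$ whenever $\ell_1\le k\le k'\le\ell_M$, and $R_0\ge4\Gamma^2/\gamma^3$, then $M\le\min(m,n-m)$.*
2. *If $R_0\ge1024/\gamma^7$, then $M\le n^22^n$.*

*Proof.* At a lapse, Lemma 6.1 gives an $l$ with $p_l(1-p_l)\ge\gamma^2/4$, and hence

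$$\gamma^2/4<\vartheta_l<4/\gamma^2 .$$

Under the hypotheses of part 1, the value of $R$ between any two of the lapses is at least $R_0/\Gamma^2\ge4/\gamma^3$. Every $\vartheta_l$ is then multiplied by at least $16/\gamma^4$. No $l$ can serve two lapses, so part 1 follows from claim 2 of the lemma.

For part 2 put $\psi_i(g)=\max\{x_i:x\in P_g\}$. This is finite because a positive dual slack exists. The function $\psi_i$ is nonnegative, nondecreasing, concave and piecewise linear. Its breakpoints lie among the optimality gaps of the vertices, as one sees by projecting the feasible set onto the coordinates $(c^Tx,x_i)$.

These gaps cut $(0,\infty)$ into at most $\binom nm$ intervals. On each of them $\psi_i=\beta_i+\beta_i'g$ with $\beta_i,\beta_i'\ge0$. Cut again at the points $g=\beta_i/\beta_i'$. This gives at most $(n+1)\binom nm$ intervals, on each of which every $\bar x_i=\max(\beta_i,\beta_i'g)$ is steady or falling.

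By Lemma 2.1, $\gamma\bar x/2\le x\le2\bar x$ at every iterate. Within one interval, $R$ therefore differs by a factor of at most $16/\gamma^2$ from the value $\bar R$ computed with $\bar x$.

Suppose an interval contains the gaps of two of the lapses. Since $R_0>16/\gamma^2$, some $\bar R$ in this interval exceeds $1$. This forces the falling indices to be exactly $\mathcal Z^*$. Then $\bar R\ge1$ for all $k\le k'$ in the interval, and part 1 applies there with $\Gamma=16/\gamma^2$. Consequently

$$M\le\min(m,n-m)\,(n+1)\binom nm\le n^22^n.\qquad\square$$

**COROLLARY 6.3.** *Fix $r$, $n=4r+2$, $\gamma$, $\underline\sigma>0$ and $R_0$. For large $t$, every run on $\mathrm{LP}(r,n,t)$ that satisfies the assumptions of Theorem 4.2, and has $\sigma^k\ge\underline\sigma$ while $g^k\ge1/\kappa_0$, has $2^{(n-2)/4}-1$ lapses that are $R_0$-separated.*

*Proof.* Take the iterations $k_{s+1}$, where $s<3^r-1$ has no digit $1$. They are lapses by Theorem 4.2. Between two consecutive ones the run crosses a core whose set is $\mathcal Z^*$. By (1.2), the gaps of the first and last iterates in that core have ratio at least $t^2\underline\sigma^2$. By Lemma 3.3, their margin $R$ is at least $t^2\underline\sigma^2/C^4$. $\square$

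## 7. Concluding Remarks

The convergence theorem of [5] says that the Tapia indicators are eventually correct. Theorem 4.2 shows that it cannot be strengthened to say that a sharp and fully correct prediction is final, or is overturned only polynomially often in $n$. Theorem 5.1 shows that no other continuous, scale-independent, asymptotically correct indicator avoids this behavior. Theorem 6.2 and Corollary 6.3 place the worst-case number of lasting recoveries at $2^{\Theta(n)}$. They also identify the cause: more than linearly many recoveries require periods in which a positive variable shrinks much faster than a zero variable.

The examples have data of length proportional to $3^r\log t$. They therefore do not conflict with polynomial complexity bounds or with the favorable experiments in [5]. They are also nondegenerate, so a method that tested the predicted basis for optimality would stop at the first correct prediction. This is an argument for testing a sharp prediction at once rather than waiting for it to settle. The exact exponential base, which lies between $2^{1/4}$ and $2$, remains open.
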